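# The Exact Price of Markovian Sampling for the Stochastic Proximal Point Method without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent samples, the error of the stochastic proximal point method (SPPM) is controlled by strong convexity and by the gradient noise at the solution, and smoothness plays no role. We ask what remains of this guarantee when the samples follow a Markov chain with relaxation time $\tau$. We compute the worst-case neighborhood of SPPM exactly, for every stepsize, every $\tau$ and every smoothness constant, including $L=\infty$. Without smoothness, dependence costs a factor $\tau^2$, whereas the sharp bounds known for gradient methods are linear in the mixing time. No deterministic schedule of positive stepsizes and no fixed averaging of the iterates avoids this cost, even in the plane. Quadratic losses never exhibit it, and discarding all but a $1/\tau$ fraction of the samples removes it. The same argument gives the exact worst-case neighborhood of Markov chain SGD.

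## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathrm E_{\xi\sim\mathcal D}[f_\xi(x)]\big\},\tag{1}$$
which includes finite sums when $\mathcal D$ is uniform on a finite set. Independent draws from $\mathcal D$ are often unavailable. The data may be a time series, or a model may be passed between neighboring nodes of a network. The samples then form a Markov chain. We make two assumptions on the losses.

**Assumption 1.** Every $f_\xi:\mathbb R^d\to\mathbb R$ is differentiable and $\mu$-strongly convex, with $\mu>0$. At the minimizer $x_\star$ of $f$, the gradients $g_\xi:=\nabla f_\xi(x_\star)$ satisfy $\mathrm E[g_\xi]=0$ and $\mathrm E\|g_\xi\|^2\le\sigma_\star^2$.

**Assumption 2.** Every $\nabla f_\xi$ is $L$-Lipschitz, where $L\in(\mu,\infty]$.

The value $L=\infty$ imposes nothing, and it is the case of main interest. For a random vector $X$ we write $\|X\|_{\rm rms}:=(\mathrm E\|X\|^2)^{1/2}$.

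## 2 SPPM with and without independence

Given stepsizes $\gamma_k>0$ and a deterministic starting point $x_0$, SPPM iterates
$$x_{k+1}=\operatorname{prox}_{\gamma_kf_{\xi_k}}(x_k):=\arg\min_x\Big\{f_{\xi_k}(x)+\tfrac1{2\gamma_k}\|x-x_k\|^2\Big\}.$$
For independent samples and a constant stepsize $\gamma$, Richtárik, Sadiev and Demidovich (2024, Theorem 2) derive from Assumption 1 alone that
$$\mathrm E\|x_k-x_\star\|^2\le\frac{\|x_0-x_\star\|^2}{(1+\gamma\mu)^{2k}}+\frac{\gamma\sigma_\star^2}{\gamma\mu^2+2\mu}.\tag{2}$$
This refines bounds of Asi and Duchi (2019) and Khaled and Jin (2023). Sadiev et al. (2024) observe that isotropic quadratics attain the neighborhood in (2). Thus, under independent sampling, arbitrarily sharp losses are no harder than the best-conditioned ones. The later analysis of Tovmasyan et al. (2025) also uses independent samples.

Markovian sampling has mostly been studied for gradient methods, under regularity assumptions that hold away from $x_\star$. Johansson et al. (2009) and Duchi et al. (2012) bound the subgradients. Beznosikov et al. (2023) and Sarkar et al. (2026) assume smoothness, and show that linear dependence on the mixing time is achievable and necessary. Closest to our setting, Even (2023) assumes smooth, strongly convex losses and measures the noise only at $x_\star$. His bound for SGD is also linear in the mixing time, but its noise term carries a factor $L/\mu$.

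These results suggest that (2) should survive with $\sigma_\star^2$ multiplied by the relaxation time. We ask:

> *Is SPPM still insensitive to smoothness when its samples are dependent? What replaces the neighborhood in (2)?*

## 3 Contributions

- **The exact neighborhood.** Theorem 1 gives the worst-case limit of $\mathrm E\|x_k-x_\star\|^2$ for all $\gamma,\mu,L,\tau$. For $\tau=1$ it is the neighborhood in (2). For $L=\infty$ and small $\gamma$ it is $\tau^2$ times larger.

- **Smoothness matters again.** Up to constants and a cap at $\sigma_\star^2/\mu^2$, dependence multiplies the neighborhood by $\tau+\min\{1,\gamma L\}\tau^2$ (Corollary 2).

- **Tuning and averaging do not help.** Without smoothness, the best worst-case squared error after $k$ steps has order $(\sigma_\star^2/\mu^2)\min\{1,\tau^2/k\}$ in every dimension $d\ge2$. Reversible chains reach this order when $d\ge\tau$, and cost at least $\tau^{3/2}$ already in $\mathbb R^3$ (Theorem 3). To our knowledge, these are the first lower bounds for SPPM that are superlinear in the relaxation time.

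- **When the cost is linear.** The factor drops to $\tau$ if most samples are skipped (Corollary 4) or if the losses are quadratic (Theorem 5).

- **An exact result for SGD.** Theorem 6 gives the worst-case neighborhood of Markov chain SGD for every $\gamma\le1/L$.

## 4 Main result

### 4.1 Key assumption

**Assumption 3.** The sequence $(\xi_k)$ is a stationary Markov chain with marginal $\mathcal D$. For some $\lambda\in[0,1)$, its transition operator $(P\phi)(\xi):=\mathrm E[\phi(\xi_1)\mid\xi_0=\xi]$ satisfies
$$\|P\phi\|_{\rm rms}\le\lambda\|\phi\|_{\rm rms}\qquad\text{whenever }\mathrm E_{\mathcal D}[\phi]=0.$$

We call $\tau:=1/(1-\lambda)$ the relaxation time. Independent sampling is the case $\tau=1$. For a reversible chain, $1-\lambda$ can be taken to be the absolute spectral gap. Our upper bounds do not need reversibility.

### 4.2 Main theorems

Let $a:=1/(1+\gamma\mu)$ and $b:=1/(1+\gamma L)$, so that $0\le b<a<1$. Define
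$$B(\rho):=\rho^2-\frac{2ab\rho}{a+b},\qquad D(\rho):=\frac{2(1+ab)\rho}{a+b}-1-\rho^2,\tag{3}$$
and call $\rho\in(0,1]$ *admissible* if $D(\rho)>0$. Set
$$U(\rho):=\frac{B(\rho)}{D(\rho)}\left[\frac{1+\rho\lambda}{1-\rho\lambda}+\frac{B(\rho)\lambda^2}{(1-\rho\lambda)^2}\right],\qquad \mathcal N:=\gamma^2\sigma_\star^2\min_{\rho\text{ admissible}}U(\rho).\tag{4}$$

**Theorem 1.** Consider SPPM with any constant stepsize $\gamma>0$.

(i) Under Assumptions 1–3, for all $k\ge0$,
$$\|x_k-x_\star\|_{\rm rms}\le a^k\big(\|x_0-x_\star\|+\sqrt{\mathcal N}\big)+\sqrt{\mathcal N}.$$

(ii) For every $\varepsilon>0$ there are a dimension $d$, a finite sum and a reversible chain satisfying Assumptions 1–3 such that $\lim_k\mathrm E\|x_k-x_\star\|^2\ge\mathcal N-\varepsilon$ for every $x_0$.

When $\lambda=0$, the minimum in (4) is attained at $\rho=a$, and $\mathcal N$ equals the last term of (2) for every $L$. The next result describes $\mathcal N$ in general.

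**Corollary 2.** Let $\beta:=\frac{\gamma(\mu+L)}{2+\gamma(\mu+L)}$, with $\beta=1$ if $L=\infty$. Then
$$\frac1{96}\le\frac{\mathcal N}{(\sigma_\star^2/\mu^2)\min\{1,\ \gamma\mu\max\{\tau,\beta\tau^2\}\}}\le3.$$
If $\gamma\mu\to0$ with $\tau$ and $\gamma L\in(0,\infty]$ fixed, then
$$\mathcal N=(1+o(1))\,\frac{\gamma\sigma_\star^2}{2\mu}\Big(2\tau-1+\frac{\gamma L}{2+\gamma L}(\tau-1)^2\Big).\tag{5}$$

For $L=\infty$ the last factor in (5) is exactly $\tau^2$. This cost persists when the stepsize varies.

**Theorem 3.** Let $L=\infty$.

(i) Under Assumptions 1 and 3, the stepsizes $\gamma_k=1/(\mu(k+1))$ give
$$\|x_k-x_\star\|_{\rm rms}\le\frac{\|x_0-x_\star\|}{k+1}+\frac{\sigma_\star}\mu\min\Big\{1,\frac{2\tau}{\sqrt{k+1}}\Big\}.$$

(ii) Let $\tau\ge2$, $d\ge2$ and $k\ge1$, and fix any deterministic $\gamma_0,\dots,\gamma_{k-1}>0$. There are a problem and a finite chain satisfying Assumptions 1 and 3, and a point $x_0$ with $\|x_0-x_\star\|=\sigma_\star/\mu$, such that
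$$\mathrm E\langle e_1,x_i-x_\star\rangle\ge c\,\frac{\sigma_\star}\mu\min\Big\{1,\sqrt{V/k}\Big\}\qquad\text{for all }0\le i\le k.\tag{6}$$
Here $V=\tau^2$, $e_1$ is the first coordinate vector, and $c>0$ is an absolute constant.

(iii) If $d\ge3$, statement (ii) holds for a finite sum and a reversible chain, with $V=\tau^{3/2}\sqrt{\min\{d,\tau\}}$.

Inequality (6) bounds a bias in a fixed direction. It therefore passes to every deterministic convex combination of the iterates, and to averages over independent runs.

## 5 Overview of specific regimes

### 5.1 A brief overview

The table lists worst-case squared errors in units of $\sigma_\star^2/\mu^2$, up to constants and capped at one. Rows involving $k$ assume $\|x_0-x_\star\|\le\sigma_\star/\mu$.

| Use of SPPM | Setting | Error | Result |
|---|---|---|---|
| Constant stepsize | Independent samples, any $L$ | $\asymp\gamma\mu$ | Known, (2) |
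| Constant stepsize | Quadratic losses, any $L$ | $\lesssim\gamma\mu\tau$ | Thm 5 |
| Constant stepsize | $L$-smooth losses | $\asymp\gamma\mu(\tau+\min\{1,\gamma L\}\tau^2)$ | Cor 2 |
| Constant stepsize | $L=\infty$ | $\asymp\gamma\mu\tau^2$ | Cor 2 |
| Best schedule and averaging | $L=\infty$, $d\ge2$ | $\asymp\tau^2/k$ | Thm 3 |
| Best schedule and averaging | $L=\infty$, reversible, $3\le d\le\tau$ | $\gtrsim\sqrt d\,\tau^{3/2}/k$ | Thm 3 |
| One sample in $\lceil\tau\rceil$ | $L=\infty$ | $\lesssim\tau/k$ | Cor 4 |

### 5.2 Where the square comes from

This paragraph is only intuition; the proofs are in Appendix B. Our hard losses penalize the distance to a cone with apex $x_\star$, which changes neither $\mu$ nor $\sigma_\star$. The cone tilts the iterate toward the current noise by an angle $\alpha$, so each step pushes it outward by about $\gamma\sigma_\star\alpha$. Keeping this tilt requires a turn of about $\alpha/\tau$ per step. A projection through an angle $\delta$ shortens a vector only by the fraction $\delta^2/2$. The distance to $x_\star$ therefore settles near
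$$\frac{\gamma\sigma_\star\alpha}{\gamma\mu+\alpha^2/(2\tau^2)}.$$
Maximizing over $\alpha$ gives the squared distance $\gamma\sigma_\star^2\tau^2/(2\mu)$.

## 6 Further discussion

One gap remains in Theorem 3. For reversible chains in a fixed dimension $d\ge3$, we place the cost between $\tau^{3/2}$ and $\tau^2$ without determining it. The lower bounds do not cover stepsizes chosen from the observed data, and all results assume a stationary start. Skipping samples requires knowledge of $\tau$. We do not know whether a method that evaluates one prox per sample can achieve linear dependence with neither smoothness nor this knowledge.

## References

- H. Asi, J. Duchi (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29(3).
- A. Benveniste, M. Métivier, P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
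- A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines (2023). First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS.*
- X. Cai, J. Diakonikolas (2024). Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873.
- S. Chatterjee (2007). Stein's method for concentration inequalities. *Probab. Theory Relat. Fields* 138.
- P. Diaconis, D. Freedman (1999). Iterated random functions. *SIAM Review* 41(1).
- J. Duchi, A. Agarwal, M. Johansson, M. Jordan (2012). Ergodic mirror descent. *SIAM J. Optim.* 22(4).
- M. Even (2023). Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428.
- D. Huo, Y. Chen, Q. Xie (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *SIGMETRICS.*
- B. Johansson, M. Rabi, M. Johansson (2009). A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM J. Optim.* 20(3).
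- A. Khaled, C. Jin (2023). Faster federated optimization under second-order similarity. arXiv:2209.02257.
- Y. Kim, J. Cha, C. Yun (2025). Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126.
- L. Lessard, B. Recht, A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26(1).
- K. Mishchenko, A. Khaled, P. Richtárik (2020). Random reshuffling: simple analysis with vast improvements. *NeurIPS.*
- J.-J. Moreau (1977). Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26.
- D. Nagaraj, X. Wu, G. Bresler, P. Jain, P. Netrapalli (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS.*
- Y. Nesterov (2018). *Lectures on Convex Optimization.* Springer.
- P. Richtárik, A. Sadiev, Y. Demidovich (2024). A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941.
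- A. Sadiev, L. Condat, P. Richtárik (2024). Stochastic proximal point methods for monotone inclusions under expected similarity. arXiv:2405.14255.
- D. Sarkar, A. Chakrabartty, V. Aggarwal (2026). High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316.
- Z. Tovmasyan, G. Malinovsky, L. Condat, P. Richtárik (2025). Revisiting stochastic proximal point methods: generalized smoothness and similarity. arXiv:2502.03401.
- M. Wang, D. Bertsekas (2016). Stochastic first-order methods with random constraint projection. *SIAM J. Optim.* 26(1).

## A Extended literature overview

Wang and Bertsekas (2016) allow Markovian sampling in projection and proximal schemes, under growth conditions on the subgradients. Nagaraj et al. (2020) and Huo et al. (2023) show that Markovian data bias constant-stepsize linear recursions. The former also analyze the classical remedy of dropping samples, which we use in Corollary 4.

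For a cyclic order on $n$ smooth losses, error terms proportional to $\gamma^2Ln^2\sigma_\star^2$ appear in Mishchenko et al. (2020) and, for proximal steps, in Cai and Diakonikolas (2024). Kim et al. (2025) prove a lower bound for cyclic gradient steps using rotated components, which is the closest earlier construction to ours. A cyclic order has no spectral gap, however, and Theorem 5 shows that quadratic examples cannot give our bounds.

Several tools below are standard. The upper bounds use the Poisson equation (Benveniste et al., 1990), backward iteration (Diaconis and Freedman, 1999), and a multiplier for a sector inequality (Lessard et al., 2016). Repeated projection onto a moving set is the catching-up scheme of Moreau (1977). Lemma 3 uses exchangeable pairs in the manner of Chatterjee (2007).

## B Special cases

Throughout, we translate so that $x_\star=0$, and write $g_k:=g_{\xi_k}$. Let $\Pi_K$ denote the projection onto a closed convex cone $K$. Our examples are *cone losses*
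$$f_\xi(x)=\frac\mu2\|x\|^2+\langle g_\xi,x\rangle+\frac{L-\mu}2\operatorname{dist}^2(x,K_\xi).\tag{7}$$
For finite $L$, such a loss is $\mu$-strongly convex and $L$-smooth, with $\nabla f_\xi(0)=g_\xi$. Hence $x_\star=0$ whenever $\mathrm E[g_\xi]=0$. For $L=\infty$ we read the last term as the indicator of $K_\xi$. This version is not differentiable, so each proof that uses it ends by returning to a large finite $L$.

### B.1 Constant stepsize

We abbreviate $B=B(\rho)$ and $D=D(\rho)$. Expanding both sides verifies, for all $y,z$, the identity
$$S(y,z):=\frac{2\rho}{a+b}\langle y-az,\,y-bz\rangle=\|y-\rho z\|^2+(B+D)\|y\|^2-B\|z\|^2.\tag{8}$$

**Lemma 1.** For $0\le b<a<1$, the admissible set is an interval $(\rho_0,1]$ with $b<\rho_0<a$. Moreover, $D(\rho_0)=0$ and $B>0$ on $[\rho_0,1]$.

*Proof.* The quadratic $D$ is concave, and
$$D(a)=\frac{(a-b)(1-a^2)}{a+b}>0,\qquad D(1)=\frac{2(1-a)(1-b)}{a+b}>0.$$
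At $\rho_1:=2ab/(a+b)\in[b,a)$ we have $D(\rho_1)=4ab/(a+b)^2-1<0$. So the smaller root $\rho_0$ of $D$ lies in $(\rho_1,a)$. Finally, $B(\rho)=\rho(\rho-\rho_1)$. ∎

In particular $U(\rho)\to\infty$ as $\rho\downarrow\rho_0$, so the minimum in (4) exists.

*Proof of Theorem 1(i).* Let $(\bar x_k)$ be the stationary trajectory of Lemma 2, and let $X:=\mathrm E\|\bar x_k\|^2$. Since $\|x_k-\bar x_k\|\le a^k\|x_0-\bar x_0\|$, it suffices to prove $X\le\mathcal N$.

Fix an admissible $\rho$. Put $z_k:=\bar x_k-\gamma g_k$ and $r_k:=\bar x_{k+1}-\rho z_k$. Fact 1 gives $S(\bar x_{k+1},z_k)\le0$. Taking expectations in (8),
$$DX\le B\gamma^2\sigma_\star^2-2B\gamma\,\mathrm E\langle\bar x_k,g_k\rangle-\mathrm E\|r_k\|^2.\tag{9}$$
Under independent sampling the middle term vanishes. To evaluate it here, define $H:=\sum_{j\ge1}\rho^{j-1}P^jg$ and $H_k:=H(\xi_k)$. Then
$$H=P(g+\rho H),\qquad\|H\|_{\rm rms}\le\frac{\lambda\sigma_\star}{1-\rho\lambda}.$$
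The Markov property and stationarity give
$$\mathrm E\langle\bar x_k,g_k+\rho H_k\rangle=\mathrm E\langle\bar x_k,H_{k-1}\rangle=\mathrm E\langle\bar x_{k+1},H_k\rangle.\tag{10}$$
Substituting $\bar x_{k+1}=\rho\bar x_k-\rho\gamma g_k+r_k$, we find
$$\mathrm E\langle\bar x_k,g_k\rangle=\mathrm E\langle r_k-\rho\gamma g_k,H_k\rangle.$$
Insert this into (9) and use $-2B\gamma\langle r_k,H_k\rangle-\|r_k\|^2\le B^2\gamma^2\|H_k\|^2$. The result is
$$DX\le B\gamma^2\big(\sigma_\star^2+2\rho\sigma_\star\|H\|_{\rm rms}\big)+B^2\gamma^2\|H\|_{\rm rms}^2\le\gamma^2\sigma_\star^2\,D\,U(\rho).\qquad∎$$

*Proof of Theorem 1(ii).* We may assume $\sigma_\star>0$ and, after rescaling $x$, that $\gamma\sigma_\star=1$.

Let $\xi$ range over $\{\pm d^{-1/2}\}^d$. At each step, every coordinate independently keeps its sign with probability $(1+\lambda)/2$. This chain is reversible for the uniform distribution. Its nontrivial eigenvalues are $\lambda,\lambda^2,\dots,\lambda^d$, so Assumption 3 holds. We use (7) with $g_\xi=-\sigma_\star\xi$ and a circular cone around $\xi$.

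**Step 1: a planar configuration.** For $\rho\in[\rho_0,a]$ define
$$t:=\frac{B\lambda}{1-\rho\lambda},\qquad m:=\frac{\rho+t}{1-\rho\lambda},\qquad w:=m\sqrt{\frac{1-\lambda^2}{1-\rho^2}},$$
and the following points of $\mathbb R^2$:
$$x:=(w,\lambda m),\qquad z:=x+(0,1),\qquad y:=\rho z+(0,t)=(\rho w,m).$$
The choice of $w$ gives $\|x\|=\|y\|=:R$. By (8),
$$S(y,z)=t^2+DR^2-B(1+2\lambda m)=DR^2-\Big[B\,\frac{1+\rho\lambda}{1-\rho\lambda}+t^2\Big].\tag{11}$$
This is negative at $\rho=\rho_0$. At $\rho=a$ we have $y-az=(0,t)$ and $y-bz=(a-b)z+(0,t)$, so $S(y,z)\ge0$. By continuity, we can fix $\rho\in(\rho_0,a]$ with $S(y,z)=0$. For this $\rho$, (11) says that $R^2=U(\rho)\ge\mathcal N$.

**Step 2: a cone that maps $x$ to $y$.** Let
$$p:=\frac{y-bz}{a-b}=\frac{(\rho-b)z+(0,t)}{a-b}.$$
Both coordinates of $p$ are positive. The vector $z-p=(az-y)/(a-b)$ has a nonnegative first coordinate, and it is orthogonal to $p$ because $S(y,z)=0$. Set
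$$\theta:=p_2/\|p\|,\qquad K_\xi:=\{u\in\mathbb R^d:\ \theta\|u\|\le\langle u,\xi\rangle\}.$$
Given any unit vector $\nu\perp\xi$, identify $(u_1,u_2)$ with $u_1\nu+u_2\xi$. Then $p$ lies on the boundary of $K_\xi$, with outward normal $\theta p/\|p\|-\xi$. This normal lies in the same plane, is orthogonal to $p$, and has a positive first coordinate. So $z-p$ is a nonnegative multiple of it, and $\Pi_{K_\xi}z=p$. Fact 2 now yields
$$\operatorname{prox}_{\gamma f_\xi}(w\nu+\lambda m\xi)=\rho w\nu+m\xi.\tag{12}$$

**Step 3: the iterates track the configuration.** We build a reference sequence of vectors of norm $R$, starting from an arbitrary such $v_0$. Given $v_k$, write
$$v_k=\omega_k\nu_k+s_k\xi_k,\qquad\nu_k\perp\xi_k,\quad\|\nu_k\|=1,\quad\omega_k\ge0,$$
and put
$$\hat v_k:=w\nu_k+\lambda m\xi_k,\qquad v_{k+1}:=\rho w\nu_k+m\xi_k.$$
For $k\ge1$ we have $\langle v_k,\xi_{k-1}\rangle=m$. Given the past, $s_k=\langle v_k,\xi_k\rangle$ therefore has mean $\lambda m$ and variance at most $R^2/d$. Since $\omega_k^2+s_k^2=w^2+\lambda^2m^2$,
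$$|\omega_k-w|\le\frac{2R}{w}\,|s_k-\lambda m|.$$
Thus $\|v_k-\hat v_k\|_{\rm rms}\le C/\sqrt d$, with $C$ independent of $k\ge1$ and $d$.

By (12), the prox maps $\hat v_k$ to $v_{k+1}$. It is an $a$-contraction, so
$$\|x_{k+1}-v_{k+1}\|_{\rm rms}\le a\|x_k-v_k\|_{\rm rms}+C/\sqrt d.\tag{13}$$
The limit of $\|x_k\|_{\rm rms}$ exists by Lemma 2. By (13) it is at least $R-C/((1-a)\sqrt d)$, and we take $d$ large.

If $L=\infty$, use the same cones with a finite constant $L'$ in (7). By Fact 2, this adds at most $\|z\|/(1+\gamma L')$ to the right side of (13), which is as small as we wish. ∎

Together with part (i), the proof shows that every root $\rho$ found in Step 1 minimizes $U$. For $\lambda=0$ we have $t=0$, so $\rho=a$ is a root. Then $U(a)=a^2/(1-a^2)$, which gives the neighborhood in (2).

*Proof of Corollary 2.* Let $h:=\gamma\mu$. Direct calculation gives
$$B(\rho)=\rho\big(\beta-(1-\rho)\big),\qquad D(\rho)=\rho D(1)-(1-\rho)^2,\qquad\frac{\beta}{D(1)}=\frac1{2h}+\frac1{2\gamma L}.\tag{14}$$
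Taking $\rho=1$ gives $h^2U(1)\le h(2\tau+\beta\tau^2)$. Also $\mathcal N\le\sigma_\star^2/\mu^2$, by Lemma 2 and Theorem 1(ii). These two facts prove the upper bound.

For the lower bound, first take the hypercube example with $K_\xi=\mathbb R^d$. Then $\bar x_{k+1}=a(\bar x_k+\gamma\sigma_\star\xi_k)$, and so
$$\mathcal N\ge\mathrm E\|\bar x_k\|^2=\gamma^2\sigma_\star^2\,\frac{a^2}{1-a^2}\cdot\frac{1+a\lambda}{1-a\lambda}\ge\frac{\sigma_\star^2}{4\mu^2}\min\{1,h\tau\}.$$
If $\beta<8h$, then $\min\{1,h\beta\tau^2\}\le8\min\{1,h\tau\}$, and we are done.

Suppose that $\beta\ge8h$ and $\rho$ is admissible. By (14),
$$(1-\rho)^2<D(1)\le2h\beta\le\beta^2/4.$$
Hence $\rho\ge1/2$, $B\ge\rho\beta/2$ and $D\le2\rho h\beta$. Since $B\le\rho^2\le1$, the bracket in (4) is at least $B/(1-\rho\lambda)^2$. Moreover, $(1-\rho\lambda)^2\le2/\tau^2+4h\beta$. Therefore
$$h^2U(\rho)\ge\frac{h\beta\tau^2}{32+64h\beta\tau^2}\ge\frac{\min\{1,h\beta\tau^2\}}{96}.$$

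In the limit considered in (5), $D(1)\to0$, so $\rho_0\to1$. On the admissible interval we have $D(\rho)\le D(1)$, while $D(\rho)U(\rho)/(D(1)U(1))\to1$ uniformly. Thus $\min U=(1+o(1))U(1)$, which is (5). ∎

### B.2 Decreasing stepsizes and skipped samples

*Proof of Theorem 3(i).* Strong convexity gives
$$\big\langle(1+\gamma_k\mu)x_{k+1}-x_k+\gamma_kg_k,\ x_{k+1}\big\rangle\le0.\tag{15}$$
In terms of $w_k:=\mu(k+1)x_k$, this reads $\langle w_{k+1}-w_k+g_k,w_{k+1}\rangle\le0$. It implies $\|w_{k+1}\|\le\|w_k\|+\|g_k\|$, which proves the bound with the first entry of the minimum. With $\Delta_k:=w_{k+1}-w_k$, it is also equivalent to
$$\|w_{k+1}\|^2\le\|w_k\|^2-\|\Delta_k\|^2-2\langle g_k,w_{k+1}\rangle.$$
Let $G:=\sum_{j\ge0}P^jg$ and $G_k:=G(\xi_k)$. Then $\|G\|_{\rm rms}\le\tau\sigma_\star$, and the Markov property gives $\mathrm E\langle g_k,w_{k+1}\rangle=\mathrm E\langle G_k-G_{k+1},w_{k+1}\rangle$. The Lyapunov function $\Psi_k:=\mathrm E\|w_k-G_k\|^2$ therefore satisfies
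$$\Psi_{k+1}-\Psi_k\le\mathrm E\big[-\|\Delta_k\|^2-2\langle G_k,\Delta_k\rangle\big]\le\tau^2\sigma_\star^2.$$
As $\Psi_0\le\mu^2\|x_0\|^2+\tau^2\sigma_\star^2$, we obtain $\|w_k\|_{\rm rms}\le\mu\|x_0\|+(\sqrt{k+1}+1)\tau\sigma_\star$. Divide by $\mu(k+1)$. ∎

**Corollary 4.** Let Assumptions 1 and 3 hold, and let $M:=\lceil\tau\rceil$. Out of $k\ge1$ samples keep only $\xi_0,\xi_M,\xi_{2M},\dots$, and run SPPM on them with the stepsizes of Theorem 3(i). The output $\hat x$ satisfies
$$\|\hat x-x_\star\|_{\rm rms}\le\frac{2\tau\|x_0-x_\star\|}k+\frac{5\sigma_\star}\mu\sqrt{\frac\tau k}.$$

Commentary: for $k\ge\tau^2$, comparison with Theorem 3(ii) shows that discarding data improves the worst-case squared error by a factor of order $\tau$. Tiny stepsizes are no substitute for skipping, because the prox of a sharp loss moves the iterate even when $\gamma_k$ is tiny.

*Proof.* The retained samples satisfy Assumption 3 with $\lambda^M\le1/e$, so their relaxation time is below $1.6$. There are at least $k/(2\tau)$ of them. Apply Theorem 3(i). ∎

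### B.3 Arbitrary stepsizes and averaging

Both constructions start at $x_0=(\sigma_\star/\mu)e_1$. We analyze (7) with $L=\infty$, for which Fact 2 gives
$$x_{i+1}=a_i\Pi_{K_{\xi_i}}(x_i-\gamma_ig_i),\qquad a_i:=\frac1{1+\gamma_i\mu},\qquad a_i\gamma_i=\frac{1-a_i}\mu.$$
This suffices. There are finitely many sample paths of length $k$, and along each one the iterates for finite $L$ converge to these as $L\to\infty$.

We use two observations. First, $\|\Pi_Kz\|\ge\langle u,z\rangle$ for every unit vector $u\in K$. Second, if $0\le\eta\le1/(2k)$ and
$$r_1\ge r_\ast>0,\qquad r_{i+1}\ge a_i(1-\eta)r_i+(1-a_i)r_\ast\quad(1\le i<k),\tag{16}$$
then induction gives $r_i\ge(1-\eta)^{i-1}r_\ast\ge r_\ast/2$ for $1\le i\le k$.

*Proof of Theorem 3(ii).* Let $J:=\lfloor\tau\rfloor$. The states are the pairs $(s,j)\in\{\pm1\}\times\{0,\dots,J\}$. With probability $\lambda^2$, the chain moves from $\xi=(s,j)$ to $\xi^+:=(s,\min\{j+1,J\})$. Otherwise it resets to $(s',0)$, where $s'$ is a fresh uniform sign. In stationarity the sign is uniform and independent of $j$, and
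$$\Pr(j=J)=\lambda^{2J}\ge1/16.$$

For a mean-zero $\phi$, the function $P\phi$ has mean zero and differs from $\lambda^2\phi(\xi^+)$ by a constant. Hence
$$\mathrm E[(P\phi)^2]\le\lambda^4\,\mathrm E[\phi(\xi^+)^2]\le\lambda^2\,\mathrm E[P(\phi^2)]=\lambda^2\,\mathrm E[\phi^2],$$
which is Assumption 3.

Work in the plane of $e_1,e_2$. With $\alpha:=\frac12\min\{1,J/\sqrt k\}$, define
$$K_{(s,j)}:=\big\{r(\cos\varphi,\ s\sin\varphi):\ r\ge0,\ (2j/J-1)\alpha\le\varphi\le\alpha\big\},\qquad g_{(s,j)}:=-s\sigma_\star e_2\,\mathbf 1\{j=J\}.$$
Each cone $K_{(s,0)}$ contains all the others, and an advance of $j$ moves one edge by the angle $2\alpha/J$. So for $i\ge1$ there is a unit vector $u\in K_{\xi_i}$ within angle $2\alpha/J$ of $x_i$. When $j=J$ the cone is a ray, and $\langle u,-g_i\rangle=\sigma_\star\sin\alpha$.

It follows that $r_i:=\mathrm E\|x_i\|$ satisfies (16) with
$$\eta=\frac{2\alpha^2}{J^2},\qquad r_\ast=\frac{\sigma_\star\sin\alpha}{16\mu}.$$
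The condition on $r_1$ holds because every unit vector of $K_{\xi_0}$ is within angle $\alpha$ of $x_0$, and $\|x_0\|\cos\alpha\ge r_\ast$. Finally, $\langle e_1,x_i\rangle\ge\|x_i\|\cos\alpha$, which gives (6). ∎

A reversible chain moves the cone back and forth, which makes individual projections larger. We control them by showing that the iterate seldom touches the boundary.

*Proof of Theorem 3(iii).* **The chain.** Let $\ell:=\min\{\lfloor(d-1)/2\rfloor,\lfloor\tau\rfloor\}$, so $\ell\ge\min\{d,\tau\}/4$. Put $\epsilon_n:=1-\cos(2\pi/n)$, and let $n\ge4$ be the largest integer with $\epsilon_n\ge2/\tau$.

Run $\ell$ independent walks $\zeta_1,\dots,\zeta_\ell$ on the regular $n$-gon inscribed in the unit circle. Each walk moves to each of its two neighbors with probability $1/(2\tau\epsilon_n)\le1/4$, and otherwise stays. The state is the unit vector $\xi:=\ell^{-1/2}(\zeta_1,\dots,\zeta_\ell)$, placed in coordinates $2,\dots,2\ell+1$.

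The chain is reversible for the uniform distribution. The nontrivial eigenvalues of one walk are
$$1-\frac{1-\cos(2\pi j/n)}{\tau\epsilon_n}\in[0,\lambda],\qquad1\le j<n.$$
So Assumption 3 holds, and $\mathrm E[\xi_{i+1}\mid\xi_i]=\lambda\xi_i$. A move of one walk has length $\sqrt{2\epsilon_n}\le\sqrt{8\epsilon_{2n}}<4/\sqrt\tau$.

**The losses.** Set
$$\Gamma:=\frac{200}{\sqrt{\ell\tau}},\qquad\alpha:=\min\Big\{\frac1{10},\sqrt{\frac\tau{12\Gamma k}}\Big\},\qquad w_\xi:=\cos(2\alpha)\,e_1+\sin(2\alpha)\,\xi.$$
Let $g_\xi:=-\sigma_\star\xi$, and let $K_\xi$ be the circular cone with axis $w_\xi$ and half-angle $\alpha$. Every unit vector $u\in K_\xi$ is within angle $3\alpha$ of $e_1$ and satisfies $\langle u,\xi\rangle\ge\sin\alpha$. Writing $\Pi_\xi:=\Pi_{K_\xi}$, define the positively homogeneous potential
$$W_\xi(z):=\|\Pi_\xi z\|+\Gamma\langle w_\xi,\Pi_\xi z\rangle.$$

**The noise increases $W$.** Suppose $\Pi_\xi x\ne0$ and $t\ge0$. Testing with $u=\Pi_\xi x/\|\Pi_\xi x\|$ gives $\|\Pi_\xi(x+t\xi)\|\ge\|\Pi_\xi x\|+t\sin\alpha$. Moreover, for every $z$,
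$$\langle w_\xi,\Pi_\xi z\rangle=\max\big\{\langle w_\xi,z\rangle,\ \|\Pi_\xi z\|\cos\alpha\big\}.$$
Indeed, both entries are lower bounds; the first is attained if $z\in K_\xi$ and the second otherwise. Neither entry decreases from $z=x$ to $z=x+t\xi$. Thus
$$W_\xi(x+t\xi)\ge W_\xi(x)+t\sin\alpha.\tag{17}$$

**A move of the chain barely decreases $W$.** Fix a unit vector $x\in K_\xi$, and let $\xi'$ be the next state. Put $Q:=\langle w_{\xi'},x\rangle$. The angle between $x$ and $w_{\xi'}$ is at most $5\alpha$. Let $\delta\in[0,4\alpha]$ be its excess over $\alpha$, with $\delta=0$ if there is none. Then
$$W_{\xi'}(x)=\cos\delta+\Gamma(Q+\sin\alpha\sin\delta).\tag{18}$$
The component of $x$ orthogonal to $e_1$ has norm at most $3\alpha$, so
$$\mathrm E[Q]\ge\langle w_\xi,x\rangle-6\alpha^2/\tau\ge\cos\alpha-6\alpha^2/\tau.$$
For the same reason, $\mathrm E[Q]-Q$ is a sum of $\ell$ independent centered terms whose ranges $c_j$ satisfy
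$$\Big(\sum_jc_j^2\Big)^{1/2}\le2\alpha\cdot3\alpha\cdot\frac8{\sqrt{\ell\tau}}.$$
Apply Lemma 3 to $Y:=(\cos\alpha-Q)_+$. As $\ell\le\tau$, it gives $\mathrm E[Y^2]\le74\alpha^2\,\mathrm E[Y]/\sqrt{\ell\tau}$.

We have $\delta\sin\alpha\le Y\le5\alpha\delta$, together with $\sin\alpha\ge0.99\alpha$ and $\sin\delta\ge0.97\delta$. Therefore
$$\mathrm E[1-\cos\delta]\le\tfrac12\mathrm E[\delta^2]\le\frac{189\alpha}{\sqrt{\ell\tau}}\,\mathrm E[\delta]\le\Gamma\sin\alpha\ \mathrm E[\sin\delta].$$
Insert this into (18) and use $W_\xi(x)\ge1$ to obtain
$$\mathrm E[W_{\xi'}(x)]\ge1+\Gamma\,\mathrm E[Q]\ge(1-\eta)W_\xi(x),\qquad\eta:=\frac{6\Gamma\alpha^2}\tau\le\frac1{2k}.\tag{19}$$

**Conclusion.** By induction, each $x_i$ is nonzero and within angle $5\alpha$ of $w_{\xi_i}$, so (17) applies at every step. We also have
$$W_{\xi_i}(x_{i+1})=a_iW_{\xi_i}(x_i+\gamma_i\sigma_\star\xi_i),\qquad W_{\xi_0}(x_0)\ge\|x_0\|\cos\alpha.$$
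By (17) and (19), the numbers $r_i:=\mathrm E[W_{\xi_{i-1}}(x_i)]$ satisfy (16) with $r_\ast=\sigma_\star\sin\alpha/\mu$. Finally,
$$\mathrm E\langle e_1,x_i\rangle\ge\frac{\cos(3\alpha)}{1+\Gamma}\,r_i.$$
Since $\Gamma\le200$ and $\alpha^2=\min\{1/100,\ \tau^{3/2}\sqrt\ell/(2400k)\}$, this proves (6). ∎

Commentary: for $d=3$ the example consists of $n$ losses visited by a lazy random walk on a ring, with $\tau\asymp n^2$. For small $\varepsilon$, SPPM needs at least order $n^3\sigma_\star^2/(\mu^2\varepsilon)$ steps in the worst case to reach squared error $\varepsilon$. By Corollary 4, order $n^2\sigma_\star^2/(\mu^2\varepsilon)$ steps of the walk suffice with skipping.

### B.4 Quadratic losses

**Theorem 5.** Let Assumptions 1 and 3 hold, and let every $f_\xi$ be quadratic. For any constant stepsize, SPPM satisfies $\lim_k\mathrm E\|x_k-x_\star\|^2\le\gamma\tau\sigma_\star^2/\mu$.

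Commentary: the Hessians may be arbitrarily large and need not commute. Quadratics are the worst case under independence, but they miss the Markovian worst case by a factor of order $\tau$.

*Proof.* Let $M_\xi$ be the Hessian of $f_\xi$, and put $u(\xi_k):=\mathrm E[\bar x_{k+1}\mid\xi_k]$. The prox is affine, and $\bar x_k$ is independent of $\xi_k$ given $\xi_{k-1}$. Hence
$$(I+\gamma M_{\xi_k})\,u(\xi_k)=\mathrm E[u(\xi_{k-1})\mid\xi_k]-\gamma g_k.$$
Take the inner product with $u(\xi_k)$, drop the nonnegative Hessian term, and take expectations. With $u_0:=u-\mathrm E[u]$, this gives
$$(1-\lambda)\|u_0\|_{\rm rms}^2\le\gamma\sigma_\star\|u_0\|_{\rm rms}.$$
By (15) and stationarity,
$$\m\mkern0mu\relax$$

$$\mu\,\mathrm E\|\bar x_{k+1}\|^2\le-\mathrm E\langle g_k,\bar x_{k+1}\rangle\le\sigma_\star\|u_0\|_{\rm rms}\le\gamma\tau\sigma_\star^2.\qquad∎$$

### B.5 Markov chain SGD

Let $L<\infty$ and $0<\gamma\le1/L$, and consider $x_{k+1}=x_k-\gamma\nabla f_{\xi_k}(x_k)$. In this subsection, $a:=1-\gamma\mu$ and $b:=1-\gamma L$. Keep the definitions (3), and put $A:=B+D=2\rho/(a+b)-1$.

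**Theorem 6.** Both parts of Theorem 1 hold for SGD, with $U$ in (4) replaced by
$$U_{\rm SGD}(\rho):=\frac AD\left[\frac{1+\rho\lambda}{1-\rho\lambda}+\frac A{(1-\rho\lambda)^2}\right].$$

Commentary:

1. **Leading term.** For $\gamma\le1/(2L)$, the choice $\rho=1$ bounds the neighborhood by $2\gamma\sigma_\star^2(\tau+\gamma L\tau^2)/\mu$. Under Assumption 3, the term linear in $\tau$ thus needs no factor $L/\mu$, in contrast with the bound of Even (2023).
2. **The quadratic term is necessary.** As $\gamma\mu\to0$ with $\gamma L$ and $\tau$ fixed, the argument for (5) shows that the neighborhood is asymptotic to
$$\frac{\gamma\sigma_\star^2}{2\mu}\Big(2\tau-1+\frac{\gamma L}{2-\gamma L}\,\tau^2\Big).$$

*Proof.* For the upper bound, put $y_k:=\bar x_{k+1}+\gamma g_k$ and $r_k:=y_k-\rho\bar x_k$. Fact 1 gives $S(y_k,\bar x_k)\le0$. With $X:=\mathrm E\|\bar x_k\|^2$, stationarity gives
$$\mathrm E\|y_k\|^2=X+2\gamma\,\mathrm E\langle y_k,g_k\rangle-\gamma^2\mathrm E\|g_k\|^2.$$
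So (8) yields
$$DX\le A\gamma^2\sigma_\star^2-2A\gamma\,\mathrm E\langle y_k,g_k\rangle-\mathrm E\|r_k\|^2.$$
Identity (10) remains valid, and it now gives
$$\mathrm E\langle y_k,g_k\rangle=\mathrm E\langle r_k,g_k+\rho H_k\rangle-\rho\gamma\,\mathrm E\langle g_k,H_k\rangle.$$
Complete the square in $r_k$ and use $\|g+\rho H\|_{\rm rms}\le\sigma_\star/(1-\rho\lambda)$. We obtain $X\le\gamma^2\sigma_\star^2U_{\rm SGD}(\rho)$.

For the lower bound, again let $\gamma\sigma_\star=1$. In Step 1 of the proof of Theorem 1(ii), keep the formula for $w$ and use
$$t:=\frac A{1-\rho\lambda},\qquad m:=\frac{1+t}{1-\rho\lambda},\qquad z:=(w,\lambda m),\qquad y:=\rho z+(0,t).$$
Then $z$ and $y+(0,1)=(\rho w,m)$ have the same norm $R$, and
$$S(y,z)=t^2+DR^2-A(2m-1)=DR^2-\Big[A\,\frac{1+\rho\lambda}{1-\rho\lambda}+t^2\Big].$$
As before, this is negative at $\rho_0$ and nonnegative at $a$. At a root, $R^2=U_{\rm SGD}(\rho)$.

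Step 2 supplies a cone with $bz+(a-b)\Pi_{K_\xi}z=y$. The SGD step on (7) is $u\mapsto bu+(a-b)\Pi_{K_\xi}u+\xi$, so it satisfies (12) in place of the prox. Step 3 then applies unchanged. ∎

## C Auxiliary lemmas

**Lemma 2 (Stationary trajectory).** Let Assumptions 1–3 hold, and extend the chain to all times $k\in\mathbb Z$. Constant-stepsize SPPM has a trajectory $(\bar x_k)$ that is jointly stationary with the chain, where $\bar x_k$ is a function of $(\xi_j)_{j<k}$ and $\|\bar x_k\|_{\rm rms}\le\sigma_\star/\mu$. Every other trajectory satisfies $\|x_k-\bar x_k\|\le a^k\|x_0-\bar x_0\|$. The same holds for SGD with $\gamma\le1/L$.

*Proof.* Let $T_\xi$ denote one step of the method. By Fact 1 it is an $a$-contraction, and
$$\|T_\xi(0)\|\le(1-a)\|g_\xi\|/\mu.$$
For SPPM this follows from $T_\xi(\gamma g_\xi)=0$, and for SGD from $T_\xi(0)=-\gamma g_\xi$.

Consider $T_{\xi_{k-1}}\circ\dots\circ T_{\xi_{k-j}}(0)$ for $j\ge0$. The terms with indices $j$ and $j+1$ differ by at most $a^j(1-a)\sigma_\star/\mu$ in rms norm. Their mean-square limit $\bar x_k$ has all the stated properties. ∎

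**Lemma 3 (Overshoot).** Let $Z=\sum_jX_j$ be a finite sum of independent centered variables, where $X_j$ takes values in an interval of length $c_j$. Let $v^2:=\sum_jc_j^2$. If $s_0\ge0$, $s\ge-s_0$ and $Y:=(Z-s)_+$, then
$$\mathrm E[Y^2]\le(\sqrt2\,v+s_0)\,\mathrm E[Y].$$

*Proof.* The function $\phi(z):=(z-s)_+^2$ is convex and nondecreasing. Let $Z^{(j)}$ be $Z$ with $X_j$ replaced by an independent copy $X_j'$. Exchangeability and convexity give
$$\mathrm E[X_j\phi(Z)]=\mathrm E\big[(X_j-X_j')_+\big(\phi(Z)-\phi(Z^{(j)})\big)\big]\le c_j^2\,\mathrm E[\phi'(Z)].$$
Summing over $j$ yields $\mathrm E[ZY^2]\le2v^2\,\mathrm E[Y]$. Since $Y^3\le(Z+s_0)Y^2$, the Cauchy–Schwarz inequality gives
$$(\mathrm E[Y^2])^2\le\mathrm E[Y]\,\mathrm E[Y^3]\le2v^2(\mathrm E[Y])^2+s_0\,\mathrm E[Y]\,\mathrm E[Y^2].$$
Solving this quadratic inequality proves the claim. ∎

## D Auxiliary facts

**Fact 1 (Contraction and sector inequality).** Let Assumptions 1 and 2 hold.

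(a) For SPPM, the step is an $a$-contraction. The points $y=\operatorname{prox}_{\gamma f_\xi}(x)$ and $z=x-\gamma g_\xi$ satisfy $\langle y-az,y-bz\rangle\le0$.

(b) For SGD, with $a,b$ as in Section B.5, the step is an $a$-contraction. The same inequality holds for any $z$ and $y=z-\gamma(\nabla f_\xi(z)-g_\xi)$.

*Proof.* Fix $u,u'$, and let $\Delta:=u-u'$ and $v:=\nabla f_\xi(u)-\nabla f_\xi(u')$. Then
$$\langle v-\mu\Delta,\ \Delta-v/L\rangle\ge0.$$
This is strong monotonicity if $L=\infty$, and Theorem 2.1.12 of Nesterov (2018) otherwise.

Take $(y,z)=(\Delta,\Delta+\gamma v)$ in case (a), and $(y,z)=(\Delta-\gamma v,\Delta)$ in case (b). In both cases, $az-y$ and $y-bz$ are positive multiples of $v-\mu\Delta$ and $\Delta-v/L$ respectively. So $y$ lies in the ball whose diameter is the segment $[bz,az]$. This gives $\|y\|\le a\|z\|$, which is the contraction. The choice $u'=0$ gives the stated inequality. ∎

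**Fact 2 (Prox of a cone loss).** For the loss (7) with $L\in(\mu,\infty]$, and $z:=x-\gamma g_\xi$,
$$\operatorname{prox}_{\gamma f_\xi}(x)=\frac{\Pi_{K_\xi}z}{1+\gamma\mu}+\frac{z-\Pi_{K_\xi}z}{1+\gamma L}.$$

*Proof.* Let $p:=\Pi_{K_\xi}z$. The vector $z-p$ belongs to the polar cone and is orthogonal to $p$. Hence $y:=ap+b(z-p)$ projects onto $ap$. For finite $L$, the optimality condition holds because
$$(1+\gamma\mu)y+\gamma(L-\mu)(y-ap)=p+(z-p)=z.$$
For $L=\infty$, the prox minimizes $\|y-az\|^2$ over $y\in K_\xi$, and the minimizer is $ap$. ∎
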